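# The Price of Strategically Efficient Exploration in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-play learner is *strategically efficient* if every policy it uses is an equilibrium policy of some game consistent with its data. Loftin et al. (2021) introduced this requirement to rule out wasteful cooperation between opponents, and showed that it can be met in deterministic games. We determine what it costs.

A deterministic game with horizon $H$ and $N$ state–action entries can be solved exactly in $N$ episodes, with regret at most $HN$. We prove that every strategically efficient learner needs $\Omega(HN/\epsilon)$ episodes in the worst case to find an $\epsilon$-equilibrium, and that the policies it plays over $K$ episodes have worst-case regret $\Omega(H\sqrt{NK})$. Both bounds are tight up to absolute constants, and both survive a substantial relaxation of the requirement. For stochastic games, we give an exactly strategically efficient algorithm whose played policies have regret $K^{1/2+o(1)}$.

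## 1 Introduction

Optimistic self-play can lead two opponents to cooperate in reaching states that neither has seen. Loftin et al. (2021) showed that this may waste many samples. They proposed restricting each player to policies that could plausibly belong to a Nash equilibrium. Their algorithm, Strategic ULCB, satisfies this restriction in deterministic games and performs well in experiments.

Their guarantees have two limitations. The regret bound applies to separate evaluation policies, rather than to the policies that are played. Exact strategic efficiency is proved only for deterministic transitions. This paper asks how far any algorithm can improve on these guarantees.

Our main result is that strategic efficiency has an unbounded price in the very setting where it was established. The worst-case rates for deterministic games are as follows.

| Learner | Episodes to find an $\epsilon$-equilibrium | Regret of the played policies |
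|---|---|---|
| Unrestricted | at most $N$ | at most $HN$ |
| Best strategically efficient | $\Theta(HN/\epsilon)$ | $\Theta(H\sqrt{NK})$ |

Section 4.2 gives the lower bounds. They cover randomized learners, correlated actions, and learners that deliberately leave entries unobserved to keep more policies plausible. Section 4.3 gives matching upper bounds. Section 4.4 shows that in stochastic games both limitations can be removed together, with the optimal exponent of $K$.

## 2 Preliminaries

A *layout* consists of a horizon $H$, finite state sets $S_1=\{s_1\},S_2,\dots,S_H$, and finite action sets $A_{h,s}$ and $B_{h,s}$ for the max- and min-player. We write $|S|,|A|,|B|$ for the largest sizes of these sets. An *entry* is a tuple $e=(h,s,a,b)$, and $N\le H|S||A||B|$ is the number of entries.

A game $G$ assigns to each entry a deterministic reward in $[0,1]$ and, if $h<H$, a distribution $P_e$ over $S_{h+1}$. The game is *deterministic* if every $P_e$ is a point mass. Let $V_G^{\mu,\nu}$ be the max-player's expected return under policies $\mu,\nu$, and let $V_G^*$ be the value of the game. A pair is an $\epsilon$-equilibrium if

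$$\mathrm{NashConv}_G(\mu,\nu)=\sup_{\mu'}V_G^{\mu',\nu}-\inf_{\nu'}V_G^{\mu,\nu'}\le\epsilon .$$

The learner knows the layout and the number of episodes $K$. Before episode $k$ it chooses, possibly at random, a joint Markov policy with marginals $\mu^k,\nu^k$. It then observes the states, actions and rewards of that episode. At the end it outputs a pair $(\hat\mu,\hat\nu)$, which is unrestricted. Its *exploration regret* is

$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\mathrm{NashConv}_G(\mu^k,\nu^k).$$

For a deterministic game, let $D_k$ be the set of deterministic games on the layout that agree with every entry observed before episode $k$. Let $D_k^+\supseteq D_k$ allow the unobserved entries to have arbitrary real rewards and arbitrary transitions, including transitions to an extra absorbing state.

The confidence sets of Loftin et al. lie between $D_k$ and $D_k^+$. We prove lower bounds for $D_k^+$ and upper bounds for $D_k$, so both apply to their sets.

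## 3 Related Work

Bai and Jin (2020) obtained $\tilde O(\sqrt K)$ exploration regret by solving optimistic general-sum games, and Liu et al. (2021) sharpened the dependence on the game's size. Following Loftin et al., we call the former algorithm Optimistic ULCB.

The closest work to ours is Loftin et al. (2021), together with Zhang and Sandholm (2021). The latter analyze essentially the exploration rule of Strategic ULCB in extensive-form games, obtaining an $O(N/K)$ equilibrium gap when there are no chance moves. Our Theorem 4.2 adds a stopping rule to the argument of these two papers. To our knowledge, no earlier lower bound separates strategically efficient learners from unrestricted ones.

Standard $\Omega(\sqrt K)$ bounds for MDPs (Domingues et al., 2021) and for matrix-game self-play (Abe et al., 2026) rely on noisy observations. Our hard games have no noise. Ito et al. (2026) prove a lower bound using an adversary who rarely plays one column of a $2\times2$ game. Our construction also has a rarely played column, but the learner controls both players and its own efficiency constraint makes the column rare. We control the order of observations with an adversary argument of the kind used in payoff query complexity (Fearnley et al., 2015).

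Restrictions on exploration are also known to be costly for a single agent. Examples include optimism (Lattimore and Szepesvári, 2017), low regret (Wagenmaker et al., 2022), and incentive compatibility (Sellke and Slivkins, 2021). The cost studied here is absent from deterministic MDPs and deterministic alternating-move games (Remark 4.1).

## 4 The Price of Strategic Exploration

The difficulty can be seen in matching pennies with unequal stakes. For a small $\eta>0$, let the max-player's payoffs be

$$\begin{pmatrix}\eta&-1\\-\eta&1\end{pmatrix}.\tag{1}$$

Now let one cell of the second column lead to a *gate*. There the max-player can either exit with that cell's payoff or attempt a difficult single-player task. Success adds one to the payoff and failure subtracts one.

Suppose that everything except the task is known. Whatever the task contains, an equilibrium min-player chooses the second column with probability $O(\eta)$. Nevertheless, solving the task would raise the value of the game by $\Omega(\eta)$.

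Cooperating players could attempt the task in every episode. Strategically efficient players must wait about $1/\eta$ episodes per attempt. Throughout that wait the max-player must be prepared to enter the task, which leaves it exploitable by a constant.

### 4.1 Strategic Efficiency

We use a quantitative version of the original definition.

**Definition 4.1.** Given confidence sets $C_k$, the *inefficiency* of episode $k$ is

$$\xi_k=\inf_{M\in C_k}\Big[V_M^*-\inf_\nu V_M^{\mu^k,\nu}\Big]+\inf_{M\in C_k}\Big[\sup_\mu V_M^{\mu,\nu^k}-V_M^*\Big].$$

The total inefficiency is $\Xi(K)=\mathbb E\sum_{k\le K}\xi_k$. A learner is *strategically efficient* (Loftin et al., 2021) if, in every episode, each bracket is zero for some $M\in C_k$. The two games may differ.

For comparison, consider exhaustive exploration of a deterministic game. While an unobserved entry can be reached through observed ones, both players steer toward it. After at most $N$ episodes all reachable entries are known, and the players switch to an exact equilibrium. Since the true game lies in $D_k$, this learner has $\Xi(K)\le\mathrm{Reg}(K)\le HN$.

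Optimistic ULCB without bonuses also has $\mathrm{Reg}(K)\le HN$ in deterministic games. Its NashConv is at most the difference between its upper and lower values. That difference is at most $H$ times the probability of playing a new entry.

### 4.2 A Lower Bound for Every Learner

**Theorem 4.1.** *Let $c_0=10^{-6}$, $H\ge5$ and $N\ge32H$. There is a layout with horizon $H$ and at most $N$ entries with the following property. Suppose a learner has $\Xi(K)\le c_0HN$, with respect to $D_k^+$, on every deterministic game on this layout.*

1. *If $0<\epsilon\le H/200$ and $K\le c_0HN/\epsilon$, then on some such game its output fails to be an $\epsilon$-equilibrium with probability at least $1/32$.*
2. *If $K\ge N$, then on some such game $\mathrm{Reg}(K)\ge c_0H\sqrt{NK}$.*

The theorem applies to all strategically efficient learners, since they have $\Xi(K)=0$. It also identifies a threshold. A total inefficiency of $HN$ suffices for exhaustive exploration, while a small constant fraction of that allowance improves neither rate.

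The proof is in Appendix A. It must handle a loophole in the example: a learner could explore the task while leaving a cell of (1) unobserved, so that the second column stays plausible. We use sixteen arrangements of the game. For every exploration order, one arrangement reveals the three ordinary cells and the exit before the task is entered. From then on, every attempt at the task must be paid for in regret or in inefficiency.

The construction does not need large action sets. For $|A|=|B|\ge2$, $|S|\ge23$ and $H\ge4\log_2|S|+4$, a variant gives the bounds

$$\Omega\big(H^2|S||A|/\epsilon\big)\qquad\text{and}\qquad\Omega\big(\sqrt{H^3|S||A|K}\big).$$

With two actions per player, the second matches, up to logarithms, the leading regret term that Liu et al. (2021) obtain for *stochastic* games.

### 4.3 Matching Upper Bounds

For a compact set of games $C$, let $\underline v(C)$ and $\bar v(C)$ be the smallest and largest values of its members. Call $C$ a *product set* if it constrains each entry separately.

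For a product set, the max-player has a policy that guarantees $\underline v(C)$ in every game of $C$. Likewise, the min-player has a policy that concedes at most $\bar v(C)$. We call these policies *cautious*. Each is an equilibrium policy of some game in $C$ (Lemma B.1). In both algorithms below, the players draw their actions independently.

**Algorithm 1** (threshold $\tau$). In episode $k$, let $\Delta_k=\bar v(D_k)-\underline v(D_k)$.

- If $\Delta_k>\tau$, take $\mu^k$ from an equilibrium of a game attaining $\bar v(D_k)$. Take $\nu^k$ from an equilibrium of a game attaining $\underline v(D_k)$.
- Otherwise, play the cautious policies for $D_k$.

At the end, output the cautious policies for $D_{K+1}$.

**Theorem 4.2.** *On every deterministic game, Algorithm 1 is strategically efficient with respect to $D_k$. With $\tau=\epsilon$, its output is an $\epsilon$-equilibrium with probability at least $1-HN/(\epsilon K)$. With $\tau=H\sqrt{N/K}$, it has $\mathrm{Reg}(K)\le2H\sqrt{NK}$.*

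The proof is in Appendix B. Together with Theorem 4.1, it shows that the exploration rule behind Strategic ULCB is minimax optimal among strategically efficient rules, in terms of $H$ and $N$.

**Remark 4.1.** In a deterministic alternating-move game, the policies of Algorithm 1 can be chosen pure. By (4) below, every episode with $\Delta_k>0$ then reveals a new entry when $\tau=0$. The game is therefore solved within $N$ episodes. The experiments of Loftin et al. use games of this kind. Our hard games leave this class by having a single simultaneous $2\times2$ move.

### 4.4 Stochastic Games

In a stochastic game, optimism about a rarely observed entry can make a policy highly exploitable while yielding few samples of that entry. We therefore group entries by their visit counts. The algorithm explores one group at a time and stays cautious about all groups with smaller counts.

Fix $K\ge2$ and $0<\delta\le1/K$, and set

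$$m=\big\lceil\sqrt{\log_2K}\big\rceil,\qquad \rho=2^m,\qquad \iota=|S|\ln(K+1)+\ln(NK/\delta),\qquad \Lambda=2+\ln K.$$

Write $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Let $n_k(e)$ count the visits to $e$ before episode $k$, and let $\hat P_e$ be the empirical transition distribution.

The set $C_k$ consists of the games in which every visited entry has its observed reward and satisfies $\mathrm{Hel}^2(P_e,\hat P_e)\le\iota/n_k(e)$. Up to a factor of two in radius, these sets are no wider than the $L_1$ balls used by Loftin et al.

**Algorithm 2** (threshold $\tau$). In episode $k$:

1. For $0\le j\le m$, let $W_j=\{e:\max(n_k(e),1)<\rho^j\}$. For $M\in C_k$, let $C_k(j,M)$ contain the games in $C_k$ that agree with $M$ outside $W_j$.
2. Compute $F_j=\max\{V_M^*-V_{M'}^*: M\in C_k,\ M'\in C_k(j,M)\}$.
3. If $F_j>2F_{j-1}+\tau$ for some $j\ge1$, choose such a $j$ and a pair $M,M'$ attaining $F_j$. Play the cautious max-policy for $C_k(j-1,M)$ and the cautious min-policy for $C_k(j-1,M')$.
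4. Otherwise, play the cautious policies for $C_k$.

**Theorem 4.3.** *On every game $G$, with probability at least $1-\delta$ we have $G\in C_k$ for all $k\le K$. Algorithm 2 is strategically efficient with respect to these sets. With $\tau=7\iota\sqrt{H^5N\Lambda/K}$, it satisfies*

$$\mathrm{Reg}(K)\le14\rho\iota\sqrt{H^5N\Lambda K}+H=\tilde O\Big(2^{\sqrt{\log_2K}}\,|S|\sqrt{H^5NK}\Big).$$

The proof is in Appendix C. The test in step 3 ensures that the selected group affects the value by more than both players' caution can offset. This forces the pair to gather information in proportion to its exploitability. The exponent $1/2$ cannot be improved, even for unrestricted learners in MDPs.

**Remark 4.2.** Without product structure, strategic efficiency can prevent learning altogether. For an unknown $x\in[0,1]$, consider the matrix game with rows $a\in\{0,1\}$ and three columns paying, before rescaling,

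$$0,\qquad a-x+\tfrac14,\qquad x-a+\tfrac14.$$

Playing $a=1$ with probability $x$ yields $(0,\frac14,\frac14)$. The min-player's only equilibrium strategy is therefore the first column, which reveals nothing about $x$. Yet every max-policy loses at least $1/4$ for $x=0$ or for $x=1$. No learner that is strategically efficient with respect to subsets of this one-parameter family can solve all of its games.

## 5 Conclusion

Cooperation between opponents can be the only fast way to reach states that matter for equilibrium. In deterministic games, forbidding it raises the worst-case sample complexity from at most $N$ to $\Theta(HN/\epsilon)$, and exploration regret from at most $HN$ to $\Theta(H\sqrt{NK})$. In stochastic games, it leaves the exponent of the regret unchanged.

Some questions remain open. Our deterministic bounds are tight in $H$ and $N$, but the hard layouts have only $O(H|S|(|A|+|B|))$ entries. They do not show that dependence on $|A||B|$ is necessary. We also do not know whether the factor $2^{\sqrt{\log_2K}}$ in Theorem 4.3 can be removed, or whether Algorithm 2 can be implemented in polynomial time.

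## References

- K. Abe, K. Ariu and P.-A. Wang. Thompson sampling for learning in zero-sum games. arXiv:2610.18899, 2026.
- Y. Bai and C. Jin. Provable self-play algorithms for competitive reinforcement learning. *ICML*, 2020.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- J. Fearnley, M. Gairing, P. Goldberg and R. Savani. Learning equilibria of games via payoff queries. *JMLR*, 2015.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- S. Ito, H. Luo, A. Maiti, T. Tsuchiya and Y. Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. *COLT*, 2026.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
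- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. *ICML*, 2021.
- R. Loftin, A. Saha, S. Devlin and K. Hofmann. Strategically efficient exploration in competitive multi-agent reinforcement learning. *UAI*, 2021. arXiv:2107.14698.
- M. Sellke and A. Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *EC*, 2021.
- A. Wagenmaker, M. Simchowitz and K. Jamieson. Beyond no regret: Instance-dependent PAC reinforcement learning. *COLT*, 2022.
- B. H. Zhang and T. Sandholm. Finding and certifying (near-)optimal strategies in black-box extensive-form games. *AAAI*, 2021.

## Appendix A: Proof of Theorem 4.1

**The layout.** At the root, each player has two actions. Step 2 has two gates, one owned by each player, with two actions for the owner. Step 3 has two task states, one owned by each player, with $L$ actions for the owner. We call these $L$ actions *candidates*. At a gate or task state, the other player has one action.

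There are also seven chains, labelled by $y\in\{0,\pm\eta,\pm1,\pm2\}$, where $\eta\in(0,1]$ will be chosen later. Each chain has one state, with one joint action, at each step $2,\dots,H$.

The layout has $2L+7H+1$ entries. Take $L=\lfloor(N-7H-1)/2\rfloor$, so that $N\ge L\ge N/4\ge40$.

Chain $y$ pays $(y+2)/4$ in each of the last $\lfloor H/2\rfloor$ steps. All other rewards are zero. Entering this chain by step 4 gives total return $\sigma(y+2)$, where

$$\sigma=\lfloor H/2\rfloor/4\ge H/10.$$

We describe such a return as *payoff $y$*. Differences in payoff are multiplied by $\sigma$ to obtain differences in return.

**The games.** An *arrangement* $\theta$ specifies:

- a line $\ell$, which is a row or a column of the root matrix;
- one of the two cells $c$ outside $\ell$;
- which of the two gate actions is the exit.

There are sixteen arrangements. Cell $(a,b)$ has nominal payoff $(-1)^{a+b}\eta$ if it lies in $\ell$, and $(-1)^{a+b}$ otherwise. The three *ordinary* cells, those other than $c$, lead directly to the corresponding chains. Let $y_c$ be the nominal payoff of $c$.

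If $\ell$ is a column, $c$ leads to the max-player's gate. The exit gives payoff $y_c$, and the other action enters the max-player's task. In $G_{\theta,0}$, every candidate gives payoff $y_c-1$. The game $G_{\theta,z}$, for $1\le z\le L$, differs only in that candidate $z$ gives $y_c+1$.

If $\ell$ is a row, we use the min-player's gate and task, and interchange $y_c-1$ and $y_c+1$. In both cases, the unreachable entries are fixed arbitrarily.

Call an episode *locked* if all three ordinary cells and the exit have been played in earlier episodes. Let $\mathcal E$ be the event that every episode entering the task is locked.

**Lemma A.1.** *For every learner there is a $\theta$ with $\Pr_{\theta,0}(\mathcal E)\ge1/16$.*

*Proof.* Fix a seed that determines all of the learner's randomness, including the sampling of actions. Each joint action is now a function of the preceding observations. We choose $\theta$ during the run, as distinct root cells are first played.

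Put the first cell in $\ell$. If the second shares a row or column with the first, put it in $\ell$ and put the third outside $\ell$. Otherwise, put the second outside $\ell$ and the third in $\ell$. In this case the third cell necessarily shares a line with the first.

Make these three cells ordinary, and let the fourth be $c$. Declare the first action taken at the gate to be the exit. If the run ends earlier, complete these choices in any order.

All observations agree with the resulting game $G_{\theta,0}$, and $\mathcal E$ holds. Thus every seed has an arrangement on which $\mathcal E$ holds. Averaging over seeds gives $\sum_\theta\Pr_{\theta,0}(\mathcal E)\ge1$. ∎

Fix this $\theta$. NashConv and inefficiency are unchanged by relabelling actions, or by exchanging the players and negating payoffs. We may therefore assume that the nominal matrix is (1), that $c=(i,2)$ for some $i\in\{1,2\}$, and that the max-player owns the task.

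**Lemma A.2.** *Consider a locked episode $k$ in $G_{\theta,0}$, and let $r_k=\mathrm{NashConv}(\mu^k,\nu^k)$. Given the history and the chosen policy, the probability of entering the task is at most*

$$\min\Big\{2\eta+\frac{\xi_k}{\sigma},\ \frac{4\eta r_k+6\xi_k}{\sigma}\Big\}.$$

*Proof.* Work in payoff units. Let $\alpha,\beta\ge0$ be the max- and min-player terms of $\xi_k/\sigma$, and put $r=r_k/\sigma$. Write $\mu_a,\nu_b$ for the root probabilities, and $q$ for the probability of choosing to enter at the gate. Put $t=\mu_2-\mu_1$. Even with correlated root actions, the probability of entering the task is at most $\nu_2q$.

The complete trajectories through the ordinary cells and the exit have been observed. Their payoffs are therefore the same in all games of $D_k^+$. In each such game, the max-player guarantees $0$ by mixing uniformly and exiting. The min-player concedes at most $\eta$ by playing column 1. Hence every such game has value in $[0,\eta]$.

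Against $\nu^k$, playing row 2 and exiting yields $\nu_2-\eta\nu_1\ge\nu_2-\eta$. Against $\mu^k$, column 1 yields $-\eta t$. Since these statements hold throughout $D_k^+$,

$$\nu_2\le2\eta+\beta,\qquad \eta\max(t,0)\le\alpha.\tag{2}$$

The first claimed bound follows.

The true game has value $0$, and column 2 yields $t-\mu_iq$ against $\mu^k$. Since $\mu_i\ge(1-|t|)/2$,

$$r\ge\mu_iq-t\ge\frac q2-\frac{|t|}2-t\ge\frac q2-\frac32\max(t,0).$$

By (2), $\eta q\le2\eta r+3\alpha$. Consequently $\nu_2q\le2\eta q+\beta\le4\eta r+6(\alpha+\beta)$. ∎

**Lemma A.3.** *Every pair $(\mu,\nu)$ has NashConv at least $\sigma\eta/10$ in $G_{\theta,z}$ for all but at most ten candidates $z$.*

*Proof.* In $G_{\theta,z}$, let the max-player mix $(3/5,2/5)$ at the root, enter the task, and choose $z$. Column 1 then yields payoff $\eta/5$, and column 2 yields at least $-1/5+2/5$. The value is therefore at least $\eta/5$.

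Let $p_z$ be the probability that $\mu$, having reached the gate, enters and chooses $z$. Then $\sum_zp_z\le1$. Against the column mixture $(1,\eta)/(1+\eta)$, both rows of (1) have mean zero. Thus $\mu$ earns at most $\eta p_z$ against this mixture in $G_{\theta,z}$.

The NashConv is consequently at least $\sigma\eta(1/5-p_z)$. At most ten candidates have $p_z>1/10$. ∎

*Proof of Theorem 4.1.* Let $T$ count the locked episodes that enter the task. On $\mathcal E$, at most $T$ candidates are tried. With a common seed, the runs in $G_{\theta,0}$ and $G_{\theta,z}$ coincide unless the former tries $z$.

Let $(\mu,\nu)$ be either the output or the pair used in a fixed episode. Lemmas A.1 and A.3, with $L\ge40$, give

$$\frac1L\sum_{z=1}^L\Pr_{\theta,z}\Big[\mathrm{NashConv}(\mu,\nu)\ge\frac{\sigma\eta}{10}\Big]\ge\frac{\mathbb E_{\theta,0}[\mathbf 1_{\mathcal E}(L-10-T)]}{L}\ge\frac3{64}-\frac{\mathbb E_{\theta,0}T}{L}.\tag{3}$$

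The right side is at least $1/32$ whenever $\mathbb E_{\theta,0}T\le L/64$. Also $\sigma L\ge HN/40$, so the hypothesis of the theorem implies $\Xi(K)\le\sigma L/768$.

For part 1, take $\eta=20\epsilon/\sigma\le1$. The bound on $K$ implies $K\le\sigma L/(5120\epsilon)$. By Lemma A.2,

$$\mathbb E_{\theta,0}T\le2\eta K+\Xi(K)/\sigma\le L/128+L/768\le L/64.$$

By (3), for some $z$ the output has NashConv at least $2\epsilon$ with probability at least $1/32$.

For part 2, take $\eta=\sqrt{L/K}\le1$. Suppose that the regret in $G_{\theta,0}$ is less than $\sigma\sqrt{LK}/512$. By Lemma A.2,

$$\mathbb E_{\theta,0}T\le\frac{4\eta\sqrt{LK}}{512}+\frac{6L}{768}=\frac L{64}.$$

Summing (3) over episodes shows that some $G_{\theta,z}$ has regret at least $K\sigma\eta/320=\sigma\sqrt{LK}/320$. In either case, some game has regret at least $\sigma\sqrt{LK}/512\ge c_0H\sqrt{NK}$. ∎

**Small action sets.** The proof uses only three properties of the task. It is a deterministic one-player subgame that ends by step $\lceil H/2\rceil$. Each path contains exactly one of $L\ge40$ candidates. Each candidate is reachable.

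We can therefore use a corridor followed by a tree, as in Domingues et al. (2021). Let $d$ be the largest integer with $2^{d+2}+7\le|S|$, and let $J=\lceil H/2\rceil-d-3$. Under the conditions in Section 4.2, we have $d\ge2$ and $J\ge H/4\ge5$.

The corridor occupies steps $3,\dots,J+2$. From each corridor state the owner may descend into a separate binary tree of depth $d$, and from the last one it must do so. Each leaf has $|A|$ candidate actions.

The two tasks and the chains use at most $2^{d+2}+7$ states per step. Moreover, $L=J2^d|A|\ge40$ and $L=\Omega(H|S||A|)$. The proof above gives the stated bounds, with $K\ge L$ required for the regret bound.

## Appendix B: Proof of Theorem 4.2

The following lemma is the usual robust dynamic programming argument (Iyengar, 2005), applied to games.

**Lemma B.1.** *Let $C=\prod_eC(e)$ be a nonempty compact product set. Both players have Markov cautious policies for $C$, and each of these is an equilibrium policy of some game in $C$.*

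*Proof.* Put $U_{H+1}=0$. Working backward, define

$$Q(e)=\min_{(r,P)\in C(e)}\big(r+P^\top U_{h+1}\big)$$

for the entries at step $h$. Let $U_h(s)$ be the value of the matrix $Q(h,s,\cdot,\cdot)$, and let $\mu_h(s)$ be a maximin strategy for it.

By induction, $\mu$ guarantees $U_h(s)$ from $(h,s)$ in every game of $C$. The minimizers together form a game in $C$ with value $U_1(s_1)$. Hence $U_1(s_1)=\underline v(C)$, and $\mu$ is an equilibrium policy of that game. The min-player's case is symmetric. ∎

In particular, the cautious pair has NashConv at most $\bar v(C)-\underline v(C)$ in every game of $C$.

*Proof of Theorem 4.2.* Strategic efficiency follows from the algorithm's definition and Lemma B.1.

Let $p_k$ be the conditional probability that episode $k$ plays an unobserved entry. Then $\mathbb E\sum_kp_k\le N$. Suppose $\Delta_k>\tau$, and let $\bar G,\underline G$ be the two selected games. They agree with the true game until an unobserved entry is played, so

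$$\Delta_k\le V_{\bar G}^{\mu^k,\nu^k}-V_{\underline G}^{\mu^k,\nu^k}\le Hp_k.\tag{4}$$

The expected number of episodes with $\Delta_k>\tau$ is therefore at most $HN/\tau$.

These episodes each cost at most $H$, and all others cost at most $\tau$. Hence $\mathrm{Reg}(K)\le H^2N/\tau+\tau K$, which gives the regret bound.

The sequence $\Delta_k$ is nonincreasing. With $\tau=\epsilon$, the output can fail only if all $K$ episodes have $\Delta_k>\epsilon$. By Markov's inequality, this has probability at most $HN/(\epsilon K)$. ∎

## Appendix C: Proof of Theorem 4.3

Put $u_k(e)=1/\max(n_k(e),1)$, and define

$$I_k=\mathbb E_G^{\mu^k,\nu^k}\sum_{h=1}^Hu_k(e_h),$$

where $e_h$ is the entry played at step $h$. By the triangle inequality, any two games in $C_k$ satisfy

$$\mathrm{Hel}^2(P_e,P_e')\le4\iota u_k(e).\tag{5}$$

This also holds for unvisited entries, because $\mathrm{Hel}^2\le2$ and $\iota\ge1$.

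**Lemma C.1.** *If $G\in C_k$ and Algorithm 2 uses step 3, then*

$$\mathrm{NashConv}_G(\mu^k,\nu^k)\le48H^5\iota^2\rho I_k/\tau.$$

*Proof.* Write $\mu,\nu$ for the two policies. Let $j,M,M'$ be the algorithm's choices, and put $w=2H\sqrt{\iota/\rho^{j-1}}$.

Consider an entry $e\notin W_{j-1}$ and a function $U$ with values in $[0,H-1]$. The quantity $r_e+P_e^\top U$ varies by at most $w$ over $C_k$. For a visited entry, this follows from (5), since total variation distance is at most $\mathrm{Hel}$. For an unvisited entry, we must have $j=1$, and then $w\ge H$.

Now suppose that $X,Y\in C_k$ differ only on a set $Z$ disjoint from $W_{j-1}$. Telescoping the Bellman equations gives, for all Markov policies $\mu',\nu'$,

$$\big|V_X^{\mu',\nu'}-V_Y^{\mu',\nu'}\big|\le w\,\mathbb E_X^{\mu',\nu'}\sum_h\mathbf 1\{e_h\in Z\}\le Hw\Pr\nolimits_X^{\mu',\nu'}[\text{visit }Z].\tag{6}$$

Obtain $X$ from $M$, and $Y$ from $M'$, by giving the entries in $W_{j-1}$ their true rewards and transitions. Then $X\in C_k(j-1,M)$ and $Y\in C_k(j-1,M')$. The cautious guarantees and the definition of $F_{j-1}$ imply

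$$\inf_{\nu'}V_X^{\mu,\nu'}-\sup_{\mu'}V_Y^{\mu',\nu}\ge(V_M^*-F_{j-1})-(V_{M'}^*+F_{j-1})>\tau.\tag{7}$$

*Exploitability.* Both $X$ and $Y$ agree with $G$ on $W_{j-1}$. Best responses may be taken Markov, so (6) and (7) give

$$\mathrm{NashConv}_G(\mu,\nu)\le2Hw.\tag{8}$$

*Information.* The games $X$ and $Y$ differ only on $Z=W_j\setminus W_{j-1}$. Let $p$ be the probability that $(\mu,\nu)$ visits $Z$ in $X$. By (6) and (7),

$$\tau<Hwp.\tag{9}$$

Let $p_G$ be the corresponding probability in $G$. Since $u_k>\rho^{-j}$ on $Z$, we have $p_G\le\rho^jI_k$.

We compare $p$ with $p_G$ by a Hellinger change of measure, as in Foster et al. (2021). For $0\le i<H$, let $\mathbb Q_i$ be the law of the state–action trajectory when the first $i$ transitions follow $G$ and the rest follow $X$. Consecutive laws differ in only one transition kernel, so

$$\mathrm{Hel}^2(\mathbb Q_{i-1},\mathbb Q_i)=\mathbb E_G^{\mu,\nu}\,\mathrm{Hel}^2(P_{X,e_i},P_{G,e_i})\le4\iota\,\mathbb E_G^{\mu,\nu}u_k(e_i).$$

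The triangle and Cauchy–Schwarz inequalities give $\mathrm{Hel}^2(\mathbb Q_0,\mathbb Q_{H-1})\le4H\iota I_k$. Also $\sqrt p\le\sqrt{p_G}+\mathrm{Hel}(\mathbb Q_0,\mathbb Q_{H-1})$. Since $\rho^j\ge2$,

$$p\le2\rho^jI_k+8H\iota I_k\le6H\iota\rho^jI_k.$$

Combining this with (8) and (9),

$$\mathrm{NashConv}_G(\mu,\nu)\le\frac{2H^2w^2p}{\tau}\le\frac{48H^5\iota^2\rho I_k}{\tau}.\qquad∎$$

*Proof of Theorem 4.3.* Every policy played is cautious for a product subset of $C_k$. Lemma B.1 therefore gives strategic efficiency.

For the empirical distribution $\hat P$ of $n$ independent samples from a distribution $P$ on at most $|S|$ points,

$$\Pr[\mathrm{KL}(\hat P\|P)>x]\le(n+1)^{|S|}e^{-nx}$$

(Cover and Thomas, 2006, Theorem 11.2.1). Apply this with $x=\iota/n$ to the first $n$ successors of each entry, sampled in advance. Since $\mathrm{Hel}^2\le\mathrm{KL}$, a union bound over entries and $n\le K$ proves the confidence claim. The failure event contributes at most $\delta HK\le H$ to the regret.

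The set $W_0$ is empty, so $F_0=0$. The set $W_m$ contains every entry, because $\rho^m\ge K$. When step 4 is used, $F_j\le2F_{j-1}+\tau$ for all $j\ge1$. Hence

$$\bar v(C_k)-\underline v(C_k)=F_m\le(2^m-1)\tau\le\rho\tau.$$

If $G\in C_k$, such an episode costs at most $\rho\tau$.

Each entry is visited at most once per episode, so

$$\mathbb E\sum_{k=1}^KI_k\le N\Big(1+\sum_{n=1}^{K-1}\frac1n\Big)\le N\Lambda.$$

Lemma C.1 now gives

$$\mathrm{Reg}(K)\le\rho\tau K+\frac{48H^5\iota^2\rho N\Lambda}{\tau}+H.$$

Substituting $\tau=7\iota\sqrt{H^5N\Lambda/K}$ proves the bound. ∎
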